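# The Price of Unifying Thompson Sampling for Risk-Averse Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse Thompson sampling draws one distribution per arm, without reference to the risk functional $\rho$, and plays the arm whose draw $\rho$ ranks highest. This paper determines the worst-case cost of that design over Lipschitz functionals. With $M+1\ge4$ reward values, every consistent algorithm of this form has worst-case regret at least $n^{1-1/M-o(1)}$, whatever its prior. The same holds for every consistent policy that uses $\rho$ only to rank $O(n)$ distributions. We prove that the $\rho$-MTS algorithm of Chang and Tan has worst-case regret $\Theta(n^{1-1/M})$, so its exponent cannot be improved. Without consistency, the best order for such samplers is exactly $n^{(2M-2)/(3M-2)}$. For rewards in $[0,1]$, no policy that only ranks polynomially many distributions improves on the exponents of explore-then-commit. In contrast, a confidence-bound policy has regret $O(\sqrt{n\log n})$ in all these settings.

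## 1 Introduction

A learner faces $K$ unknown reward distributions $\nu_1,\dots,\nu_K$ and samples one of them in each of $n$ rounds. In a risk-averse bandit, arm $k$ is worth $\rho(\nu_k)$ for a risk functional $\rho$, such as conditional value-at-risk (CVaR) or mean-variance.

Chang and Tan (2022) showed that one Thompson sampler serves many functionals. Their algorithms $\rho$-MTS and $\rho$-NPTS draw Dirichlet-weighted distributions whose law does not involve $\rho$, and consult $\rho$ only to compare the draws. They proved that $\rho$-MTS is asymptotically optimal on each fixed instance when $\rho$ is continuous and satisfies a *dominance* condition.

We ask how far this unification can go. Can a better prior, or a different sampling rule, also achieve $\sqrt n$ worst-case regret for all Lipschitz functionals? We show that it cannot, and we find the best possible exponents.

### 1.1 Related Work

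Riou and Honda (2020) introduced multinomial and nonparametric Thompson sampling for the mean. Baudry et al. (2021) treated CVaR, and Chang and Tan (2022) treated general functionals. Belomestny et al. (2023) removed the alphabet size from the bound for the mean by choosing a suitable prior. Chang (2026) reports asymptotic optimality of $\rho$-NPTS without dominance, for arms with bounded densities. These guarantees concern fixed instances, and our proofs do not use them. Cassel, Mannor and Zeevi (2018) developed confidence-bound policies for general risk criteria.

The closest lower bound is that of Zhang and Combes (2021). They proved that Thompson sampling with uniform priors has worst-case regret $\Omega(n^{1-1/d})$ in a $d$-dimensional nonlinear combinatorial bandit, because the best decision may never be tried. Proposition 1 adapts their argument. Their bound concerns one algorithm, whereas Theorems 1 and 2 cover whole classes of algorithms and come with matching upper bounds.

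Hadiji and Stoltz (2023) proved a trade-off between fixed-instance and worst-case regret when the reward range is unknown. Theorem 1 has a similar form, although here the range and the alphabet are known. Proposition 2(b) uses a rare reward, as they do. Our upper bound uses the inverse-probability argument of Agrawal and Goyal (2013).

### 1.2 Contributions

- We prove a trade-off between fixed-instance and worst-case regret for all *comparison policies* (Theorem 1). Its exponents are exact (Corollary 1).
- We prove a stronger unconditional lower bound for *plug-in samplers* (Theorem 2).
- We show that $\rho$-MTS has the optimal exponent among consistent comparison policies. With a burn-in, it matches Theorem 2 up to a constant (Theorem 3).
- We show that dominance removes the obstruction on finite alphabets but not on $[0,1]$ (Proposition 2).

| Policies | Rewards | Consistent | Unrestricted |
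|---|---|---|---|
| Plug-in samplers | $M+1\ge4$ values | $1-\frac1M$ | $\frac{2M-2}{3M-2}$ |
| Comparison, linear budget | $M+1\ge4$ values | $1-\frac1M$ | $\max\{\frac12,\frac{2M-2}{3M}\}$ |
| Comparison, polynomial budget | $[0,1]$ | $1$ | $\frac23$ |
| All policies | either | $\frac12$ | $\frac12$ |

*Table 1: Optimal exponents of $n$ in the worst-case regret with two arms. The last row is standard.*

### 1.3 Preliminaries

Distributions on an alphabet $s_0<\dots<s_M$ in $[0,1]$ are points of the simplex $\Delta^M$, with vertices $e_0,\dots,e_M$. We write $\|\cdot\|$ for the maximum norm and $B(p,r)$ for a closed ball in $\Delta^M$. Volume is measured in coordinates $1,\dots,M$, so $\operatorname{vol}B(p,r)\le(2r)^M$.

Let $\mathcal L_M$ be the set of 1-Lipschitz functions on $\Delta^M$. Let $\mathcal L_\infty$ be the set of functionals of distributions on $[0,1]$ that are 1-Lipschitz for the Kolmogorov–Smirnov metric $D_\infty$. Constants $c,C>0$ depend only on $M$ and $K$ unless stated otherwise.

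Each arm has an i.i.d. reward sequence, drawn in advance and revealed one term per pull. Its *count* is its number of pulls so far. For an arm with law $\theta\in\Delta^M$, let $\hat p_m$ be the empirical law of its first $m$ rewards, and set
$$Z_m=\exp\big(m\,\mathrm{KL}(\hat p_m,\theta)\big),$$
with $\hat p_0=e_0$ and $Z_0=1$. We use three published facts.

- The empirical law of $m$ samples is more than $x$ from the true law in $D_\infty$ with probability at most $2e^{-2mx^2}$ (the DKW inequality; Massart 1990).
- $\mathbb E Z_m^s\le(1-s)^{-M}$ for $0\le s<1$ (R. Agrawal 2020).
- Every policy has worst-case regret $\Omega(\sqrt n)$ on two-armed Bernoulli bandits (Auer et al. 2002).

## 2 Plug-in Samplers and Comparison Policies

**Definition 1 (Plug-in Sampler).** A *plug-in sampler* consists of Markov kernels $Q_k(\cdot\mid x_1,\dots,x_m)$ from reward lists to reward distributions. They may depend on the arm $k$ and the horizon $n$, but not on $\rho$. In round $t$, each arm $k$ independently draws $L_k^t$ from $Q_k$ given its own observed rewards. An arm maximising $\rho(L_k^t)$ is pulled, with ties broken uniformly.

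**Definition 2 (Comparison Policy).** A *comparison policy with budget* $q(n)\ge n$ is a randomised policy that knows $n$ and has only the following access to $\rho$. At any time it may *query* a distribution of its choice. It then learns how $\rho$ orders all distributions queried so far, including ties. It makes at most $q(n)$ queries.

**Example 1.** Thompson sampling with any independent priors not depending on $\rho$ is a plug-in sampler. So are $\rho$-NPTS, tempered posteriors and bootstraps with pseudo-rewards. Every plug-in sampler is a comparison policy with budget $Kn$. Comparison policies also allow correlated priors, time-dependent inflation, forced exploration and several draws per round.

Two estimates drive the analysis. Both concern the chance that a draw lands close to the true law.

**Lemma 1 (Small-Ball Upper Bound).** *Let $L\in\Delta^M$ be a randomised function of $m$ i.i.d. observations from $\theta$, by a rule not depending on $\theta$. Then*
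$$\int_{\Delta^M}\mathbb P_\theta(\|L-\theta\|\le\varepsilon)\,d\theta\le C\varepsilon^M(m+1)^{M/2}.$$
*Also, $\mathbb EZ_m\le C(m+1)^{M/2}$ for every $\theta$.*

**Lemma 2 (Small-Ball Lower Bound).** *Let $\Pi_m$ be the posterior under the uniform prior after $m$ observations from $\theta$, and let $\sigma_m=\int\|p-\theta\|\,\Pi_m(dp)$. Then*
$$\frac1{\Pi_m(B(\theta,\varepsilon))}\le2Z_m\max\{1,(2\sigma_m/\varepsilon)^M\}.$$
*Also, $\mathbb E\max_{\ell\le m\le3\ell/2}Z_m^{1/2}\le C$ for every $\ell\ge1$.*

## 3 Problem Formulation

Let $A_t$ be the arm pulled in round $t$, let $T_k(t)$ be the count of arm $k$ after round $t$, and let $r^*=\max_k\rho(\nu_k)$. For $1\le M\le\infty$, the regret and worst-case regret of a policy $\pi$ are
$$\mathcal R^\rho_\nu(\pi,n)=\mathbb E\sum_{t=1}^n\big(r^*-\rho(\nu_{A_t})\big),\qquad W_M(\pi,n)=\sup_{\rho\in\mathcal L_M}\sup_\nu\mathcal R_\nu^\rho(\pi,n).$$

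We say that $\pi$ has *rate* $f$ if $\mathcal R_\nu^\rho(\pi,n)=O(f(n))$ for every fixed $\rho\in\mathcal L_M$ and $\nu$. The implied constant may depend arbitrarily on both. A policy is *consistent* if it has rate $n^a$ for every $a>0$.

As a benchmark, add $C\sqrt{\log n/m}$ to the empirical value of $\rho$ for an arm of count $m$, and pull the arm with the largest sum. By the usual confidence-bound argument, this policy has rate $\log n$ and worst-case regret $O(\sqrt{n\log n})$. It uses the numerical values of $\rho$, so it is not a comparison policy.

## 4 Lower Bounds

In this section $K=2$ and $M<\infty$.

**Theorem 1.** *Let $\pi$ be a comparison policy with budget $q$ and rate $f$, where $1\le f(n)=o(n)$. There is $c_\pi>0$ such that, for all large $n$,*
$$W_M(\pi,n)\ge\frac{c_\pi\,n}{q(n)^{1/M}\sqrt{f(n)}}.$$
*Moreover, there is a single $\rho\in\mathcal L_M$ such that, for infinitely many $n$,*
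$$\sup_\nu\mathcal R_\nu^\rho(\pi,n)\ge\frac{n}{q(n)^{1/M}\sqrt{f(n)}\,\log n}.$$

Thus a consistent policy with linear budget has $W_M\ge n^{1-1/M-o(1)}$. To reach $\tilde O(\sqrt n)$, a consistent policy needs $n^{M/2-o(1)}$ queries.

*Proof Outline.* Start from a functional under which arm 1 is worse by a constant, so that it is pulled $O(f(n))$ times. Shrinking the functional until the gap is $\gamma$ changes no comparison. Now add a peak of height and radius $2\gamma$ at the law of arm 1, which makes that arm optimal. The policy notices only if a query hits the peak. By Lemma 1, this has probability $O(q\gamma^Mf^{M/2})$ for a suitable law. ∎

**Theorem 2.** *Let $M\ge3$. For all $n\ge n_0(M)$, every plug-in sampler satisfies*
$$W_M(\pi,n)\ge c\,n^{(2M-2)/(3M-2)}.$$

The proof must allow many draws to hit the peak. It must also handle samplers that explore by making deliberately inaccurate draws for the leading arm. The next lemma limits such draws.

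**Lemma 3.** *For a plug-in sampler $\pi$, let $Y_1,Y_2,\dots$ be i.i.d. with law $\theta$, and put $d_\ell=\int\|p-\theta\|^2\,Q_2(dp\mid Y_1,\dots,Y_\ell)$. Then $\sum_{\ell<n}\mathbb E d_\ell\le12\,W_M(\pi,n)$.*

## 5 The $\rho$-MTS($h$) and $\rho$-Net Algorithms

Let $w_m=C_0\sqrt{\log n/(m+1)}$, where $C_0$ is a large constant.

### 5.1 $\rho$-MTS with Burn-in

In $\rho$-MTS($h$), an arm of count $m\ge h$ draws from its posterior $\mathrm{Dir}(1+m\hat p_m)$. An arm of count $m<h$ does so with probability $1/2$, and otherwise reports $e_0$. This is a plug-in sampler.

For $h=0$ it is $\rho$-MTS. Chang and Tan also pull each arm once at the start. We omit these pulls, since starting the counts at 1 changes only constants below.

### 5.2 $\rho$-Net

This comparison policy first pulls each arm $h\ge1$ times. Whenever an arm reaches a count $m=2^jh$ with $j\ge0$, the policy queries a maximal $\eta_m$-separated subset of $B(\hat p_m,w_m)$, where
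$$\eta_m=Cw_m(\log n/q(n))^{1/M}.$$
The best of these points becomes the arm's representative. In each round, the arm with the best representative is pulled.

Each subset has at most $(1+2w_m/\eta_m)^M$ points, and there are at most $K\log_2(2n)$ subsets. The budget $q(n)$ is therefore respected when $C$ and $n$ are large.

## 6 Regret Analysis

**Theorem 3.** *Fix $K\ge2$ and $M<\infty$.*

*(a) $\rho$-MTS is consistent. Its worst-case regret is $O(n^{1-1/M})$ if $M\ge3$, and $O(\sqrt n\log^2n)$ if $M\le2$.*

*(b) If $M\ge3$ and $h=\lceil n^{(2M-2)/(3M-2)}\rceil$, then $\rho$-MTS($h$) has worst-case regret $O(h)$.*

*Proof Outline.* The main cost is waiting for a draw of the optimal arm to come within $\varepsilon$ of its law. By Lemma 2, this takes about $(\varepsilon\sqrt m)^{-M}$ rounds at count $m$. Summing over the counts left after burn-in, and truncating at $n$, gives regret of order $h+n^{1-1/M}(h+1)^{1/M-1/2}$. ∎

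**Corollary 1.** *Let $K=2$, $1\le M\le\infty$ and $0<a\le1$. Among comparison policies with budget $O(n)$ and rate $n^a$, the infimum of the exponents $b$ for which $W_M=O(n^b)$ is achievable equals*
$$\max\Big\{\frac12,\ 1-\frac1M-\frac a2,\ \frac23\Big(1-\frac1M\Big)\Big\}.$$
*For $M=\infty$, the same holds for every polynomial budget, and explore-then-commit attains the infimum.*

**Remark 1.** The functionals behind Theorems 1 and 2 are artificial and non-monotone. The next two results describe what happens for familiar ones. First, $\rho$-MTS itself pays the full price even for the mean.

**Proposition 1.** *Let $K=2$ and $M\ge2$. Suppose that, for some $c_1,c_2>0$ and all $p\in\Delta^M$,*
$$c_1(1-p_M)\le\rho(e_M)-\rho(p)\le c_2(1-p_M).\tag{1}$$
*Then $\sup_\nu\mathcal R_\nu^\rho(\rho\text{-MTS},n)=\Omega(n^{1-1/M})$. In particular, for $M\ge3$ the order is exactly $n^{1-1/M}$ for the mean, lower-tail CVaR, and mean-variance $\kappa\mathbb EX-\operatorname{Var}X$ with $\kappa>0$.*

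Call $\rho$ *dominant* if every $p\in\Delta^M$ has an index $j$ such that $\rho(p')\ge\rho(p)$ whenever $p'_i\le p_i$ for all $i\ne j$. This is the case $|\mathcal I|=M$ of Chang and Tan's condition, which their regret theorem assumes. On $[0,1]$ it is required for every finite alphabet. Expected utilities are dominant: take $j$ to maximise the utility.

**Proposition 2.** *(a) For $M<\infty$, one plug-in sampler has regret $O(\sqrt{n\log n})$ uniformly over instances and dominant $\rho\in\mathcal L_M$. For these $\rho$, it has regret $O(\log n)$ on each fixed instance.*

*(b) For rewards in $[0,1]$ and $K=2$, a comparison policy with any finite budget and rate $f$, where $1\le f(n)=o(n)$, has worst-case regret $\Omega(n/f(n))$ over the expected utilities in $\mathcal L_\infty$.*

## 7 Conclusion

Using one sampler for all Lipschitz risk functionals has a polynomial worst-case cost as soon as there are four reward values. Among consistent algorithms of this kind, $\rho$-MTS already has the best exponent. Doing better requires more queries, a smaller class of functionals, or more information about $\rho$, such as its values or a prior tailored to it.

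For plug-in samplers on finite alphabets, we have determined the consistent and unrestricted ends of the trade-off. The curve between them remains open.

---

# Supplementary Material

## A Proofs of the Small-Ball Bounds

**Proof of Lemma 1.** Let $S_m=\sum_x\max_p\mathbb P_p(x)$, summed over reward lists $x$ of length $m$. This is the normalising sum of Shtarkov (1987). Group the lists by their letter counts $N_0,\dots,N_M$. Since $k!\asymp\sqrt{k+1}\,(k/e)^k$,
$$S_m\le C\sqrt{m+1}\sum_{N_0+\dots+N_M=m}\ \prod_i(N_i+1)^{-1/2}\le C(m+1)^{M/2}.$$
For the last step, a largest $N_i$ is at least $m/(M+1)$ and cancels the leading factor. Summing over each other coordinate gives at most $2\sqrt{m+1}$.

Let $Q(\cdot\mid x)$ be the law of $L$ given $x$. By Fubini's theorem, the integral in the lemma is at most
$$\sum_x\max_p\mathbb P_p(x)\int Q(B(\theta,\varepsilon)\mid x)\,d\theta\le(2\varepsilon)^MS_m.$$
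Finally, $Z_m=\max_p\mathbb P_p(x)/\mathbb P_\theta(x)$, so $\mathbb EZ_m\le S_m$. ∎

**Proof of Lemma 2.** The density $g$ of $\Pi_m$ is log-concave, and $\max g=Z_mg(\theta)$. Put $\lambda=\min\{1,\varepsilon/(2\sigma_m)\}$. The map $p\mapsto\theta+\lambda(p-\theta)$ sends $B(\theta,2\sigma_m)$ into $B(\theta,\varepsilon)$ and has Jacobian $\lambda^M$. Moreover,
$$g(\theta+\lambda(p-\theta))\ge g(\theta)^{1-\lambda}g(p)^\lambda\ge g(p)/Z_m.$$
Markov's inequality gives $\Pi_m(B(\theta,2\sigma_m))\ge1/2$. Hence $\Pi_m(B(\theta,\varepsilon))\ge\lambda^M/(2Z_m)$.

For the second claim, let $G_m=\exp(\frac34\ell\,\mathrm{KL}(\hat p_m,\theta))$. This is a convex function of the reverse martingale $\hat p_m$, and $Z_m^{1/2}\le G_m$ for $m\le3\ell/2$. Doob's $L^{6/5}$ inequality and R. Agrawal's bound give
$$\mathbb E\max_{\ell\le m\le3\ell/2}G_m\le6\big(\mathbb EZ_\ell^{9/10}\big)^{5/6}\le6\cdot10^M.\qquad∎$$

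## B Proofs of the Lower Bounds

**Lemma 4.** *Let $\pi$ be as in Theorem 1. Suppose $\rho_0\in\mathcal L_M$ equals its minimum throughout a ball $D=B(z,3r)$, $r>0$, in the relative interior of $\Delta^M$. There is $c_*>0$, depending on $\pi,\rho_0,D$, such that for all large $n$ there are $\rho\in\mathcal L_M$ and $\theta_1,\theta_2\in D$ satisfying:*

1. *$\rho=\rho_0$ outside $D$. Also, $\rho$ equals its minimum on a nonempty open subset of $D$ containing neither $\theta_1$ nor $\theta_2$.*
2. *$\rho(\theta_1)-\rho(\theta_2)=\gamma:=c_*q(n)^{-1/M}f(n)^{-1/2}$.*
3. *Under $\rho$ and $(\theta_1,\theta_2)$, we have $\mathbb P(T_1(n)\le n/2)\ge3/4$.*

**Proof.** We use the following fact twice. If a 1-Lipschitz function is constant on a ball, then adding a 1-Lipschitz function that vanishes outside the ball leaves it 1-Lipschitz. To see this, split any segment where it enters and leaves the ball.

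*The reference problem.* For $0<\lambda\le r$, define
$$\varphi(p)=\min\{1,(3-\|p-z\|/r)_+\},\qquad\rho_\lambda=\rho_0-\lambda\varphi\in\mathcal L_M.$$
Points with $\varphi>0$ rank strictly below all other points, and are ordered by $-\varphi$. The other points are ordered by $\rho_0$. So the ordering, and hence the behaviour of $\pi$, is the same for all $\lambda\in(0,r]$.

Fix $\theta_2$ with $\|\theta_2-z\|=3r$. Under $\rho_r$, a first arm with law $\theta\in B(z,r)$ has gap $r$. Therefore $\sup_n\mathbb E_\theta T_1(n)/f(n)<\infty$. Each $\mathbb E_\theta T_1(n)$ is a polynomial in $\theta$. So, for some integer $J$, the closed set
$$\Theta=\{\theta\in B(z,r):\mathbb E_\theta T_1(n)\le Jf(n)\text{ for all }n\}$$
has positive volume. Let $h=\lceil8Jf(n)\rceil$. For large $n$ we have $h\le n/2$, and $\mathbb P_\theta(T_1(n)>h)\le1/8$ on $\Theta$.

*Locating the peak.* Stop the reference run just before the $(h+1)$-th pull of arm 1, if there is one. Each query in the stopped run is a randomised function of the first $h$ rewards of arm 1, by a rule not depending on $\theta$ or $\lambda$. By Lemma 1 and a union bound, for some $\theta_1\in\Theta$ the probability that a query lies in $B(\theta_1,2\gamma)$ is at most
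$$Cq(n)\gamma^M(h+1)^{M/2}/\operatorname{vol}\Theta.$$
This is at most $1/8$ if $c_*$ is small enough.

*The hard problem.* For large $n$ we have $2\gamma\le r$. Set
$$\rho(p)=\rho_\gamma(p)+(2\gamma-\|p-\theta_1\|)_+.$$
The added term vanishes outside $B(z,2r)$, and $\rho_\gamma$ is constant on that ball. Hence $\rho\in\mathcal L_M$. Property 1 holds with the interior of $B(z,2r)\setminus B(\theta_1,2\gamma)$, and property 2 is immediate.

Use the same rewards and internal randomness under $\rho$ and $\rho_\gamma$. The two runs agree until a query lies in $B(\theta_1,2\gamma)$. With probability at least $3/4$, the reference run is never stopped and makes no such query. This proves property 3. ∎

**Proof of Theorem 1.** Lemma 4 with $\rho_0=0$ gives regret at least $3n\gamma/8$, which proves the first claim.

For the second, start from $\rho^{(0)}=0$ and any interior ball $D_1$. At stage $j$, apply Lemma 4 to $\rho^{(j-1)}$ and $D_j$. Take the horizon $n_j>n_{j-1}$ so large that the constant for this stage satisfies $c_*/4\ge1/\log n_j$. This gives a functional $\rho^{(j)}$ and an instance $\nu^{(j)}$ with gap $\gamma_j$.

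In that experiment, the expected number of queries in a set defines a finite measure. The open set in property 1 contains infinitely many disjoint closed balls. So it contains a ball $D_{j+1}$, of radius at most $2^{-j}$, that is queried with probability at most $1/4$. Use this ball at the next stage.

The balls are nested, and all later functionals agree with $\rho^{(j)}$ outside $D_{j+1}$. Being 1-Lipschitz, they converge uniformly to some $\rho\in\mathcal L_M$ that also agrees with $\rho^{(j)}$ there. Under $\rho$, the instance $\nu^{(j)}$ still has gap $\gamma_j$. By the same coupling, $\mathbb P(T_1(n_j)\le n_j/2)\ge1/2$. Its regret is therefore at least $n_j\gamma_j/4$. ∎

**Proof of Lemma 3.** Write $W=W_M(\pi,n)$ and fix $s\in(0,1/2]$. Take $\rho(p)=(s-\|p-\theta\|)_+$. Give arm 2 the law $\theta$, and give arm 1 a vertex at distance at least $1/2$ from $\theta$. The gap is $s$, so $\mathbb ET_1(n)\le W/s$.

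Let $u_\ell=Q_2(\{p:\|p-\theta\|\ge s\}\mid Y_1,\dots,Y_\ell)$. A draw in this set has the least possible value, so arm 1 is then pulled with probability at least $1/2$. Thus
$$\mathbb E\sum_{t=1}^nu_{T_2(t-1)}\le2\,\mathbb ET_1(n).$$
Every $\ell<T_2(n)$ occurs in this sum, and only $T_1(n)$ other values $\ell<n$ remain. Hence $\sum_{\ell<n}\mathbb Eu_\ell\le3W/s$.

For $x\in[0,1]$ we have $x^2\le4\int_0^{1/2}2s\,\mathbb I\{x\ge s\}\,ds$. Integrating the previous bound gives $12W$. ∎

**Proof of Theorem 2.** Write $W=W_M(\pi,n)$. Draw the arm laws $\theta_1,\theta_2$ independently and uniformly from $\Delta^M$. Let $\mathcal G$ be generated by these laws and both reward sequences. For parameters $0<\gamma\le r$ chosen below, set
$$\rho(p)=\max\big\{(2\gamma-\|p-\theta_1\|)_+,\ \gamma(1-\|p-\theta_2\|/r)_+\big\}.$$
Then $\rho\in\mathcal L_M$. If $\|\theta_1-\theta_2\|\ge\gamma$, arm 1 is optimal with gap $\gamma$.

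*Parameters.* Let $Q_{1,m}$ be the law of the draw of arm 1 given its first $m$ rewards. Define
$$U_m=\int\|p-\theta_2\|^{-2}\,Q_{1,m}(dp),\qquad H_m=Q_{1,m}(B(\theta_1,2\gamma)).$$
The law $Q_{1,m}$ is independent of $\theta_2$, and $\|x\|^{-2}$ is locally integrable in dimension $M\ge3$. Together with Lemma 1, this gives a constant $C_1$ such that
$$\mathbb EU_m\le C_1,\qquad\mathbb EH_m\le C_1\gamma^M(m+1)^{M/2}.$$
Set
$$r=(256C_1)^{-1/2},\qquad C_2=r^{-2}+32C_1,\qquad h=\lfloor1024\,C_2W\rfloor+1.$$
If $h>n/2$, then $W\ge cn$ for large $n$ and we are done. Otherwise, put $v=h/(1024n)$ and define $\gamma$ by $C_1\gamma^Mh^{M/2}=v$. Thus
$$\gamma=c\,n^{-1/M}h^{1/M-1/2}\le c\,n^{-1/M}.$$
For $n\ge n_0(M)$, we have $\gamma\le r$ and $\mathbb P(\|\theta_1-\theta_2\|<\gamma)\le1/4$.

Call a count $m<h$ *good* if $U_m\le32C_1$ and $H_m\le32v$, and *bad* otherwise. By Markov's inequality, the expected number of bad counts is at most $h/16$. Call round $t$ good if $T_1(t-1)$ is a good count.

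*Good rounds.* Condition on $\mathcal G$ and the past, and consider a good round in which arm 2 has count $\ell$. Write $L_1,L_2$ for the two independent draws. For every $s>0$,
$$\mathbb P(\|L_1-\theta_2\|\le s)\le32C_1s^2.\tag{2}$$

Since $32C_1r^2=1/8$ and $32v\le1/8$, we have $\rho(L_1)=0$ with probability at least $3/4$. So arm 2 is pulled with probability at least $3/8$. It is pulled at most once at count $\ell$. Given $\mathcal G$, the expected number of good rounds in which arm 2 has count $\ell$ is therefore at most $8/3$.

Next put $x=\|L_2-\theta_2\|$. Arm 1 can be pulled only if
$$L_1\in B(\theta_1,2\gamma),\qquad\text{or}\quad x\ge r,\qquad\text{or}\quad\|L_1-\theta_2\|\le x.$$
Indeed, otherwise $\rho(L_2)\ge\gamma(1-x/r)>\rho(L_1)$. By (2) and Markov's inequality, arm 1 is pulled with probability at most $32v+C_2d_\ell$, where $d_\ell$ is as in Lemma 3 with $\theta=\theta_2$.

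*Conclusion.* By Lemma 3, the expected number of pulls of arm 1 in good rounds is at most
$$32vn+\tfrac83C_2\cdot12W\le h/16.$$
If $T_1(n)\ge h$, then arm 1 is pulled once at each count $m<h$. So either at least $h/2$ counts are bad, or at least $h/2$ of its pulls occur in good rounds. Each event has probability at most $1/8$.

With probability at least $1/2$, therefore, arm 2 has gap $\gamma$ and is pulled at least $n/2$ times. Averaging over $(\theta_1,\theta_2)$ gives $W\ge n\gamma/4$. Since $h\le C(W+1)$,
$$(W+1)^{3/2-1/M}\ge c\,n^{1-1/M},$$
which proves the theorem. ∎

## C Proof of the Upper Bound for $\rho$-MTS($h$)

Let the arm laws be $\theta_1,\dots,\theta_K$, with arm 1 optimal. Let $\mathcal G$ be generated by the reward sequences. Let $\mathcal E$ be the event that $\|\hat p_m-\theta_k\|\le w_m$ for every arm $k$ and every $m\le n$. For large $C_0$, Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le n^{-2}$.

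Coordinate $i$ of a posterior draw $L$ has the law of the $(m\hat p_{m,i}+1)$-th smallest of $m+M$ uniform variables. The DKW inequality thus gives, conditionally on the rewards,
$$\mathbb P\Big(\|L-\hat p_m\|>x+\frac M{m+M}\Big)\le2(M+1)e^{-2(m+M)x^2}.$$
Consequently, for large $C_0$,
$$\Pi_m(B(\hat p_m,w_m))\ge1-n^{-2},\qquad\sigma_m\le\|\hat p_m-\theta_k\|+\frac C{\sqrt{m+1}}.\tag{3}$$

For any plug-in sampler, put $V_t=\max_k\rho(L_k^t)$ and $N(\varepsilon)=\#\{t\le n:V_t<r^*-\varepsilon\}$. Adding and subtracting $V_t$ gives
$$\mathcal R_\nu^\rho(\pi,n)\le\underbrace{\mathbb E\sum_t\|L^t_{A_t}-\theta_{A_t}\|}_{R_1}+\underbrace{\int_0^1\mathbb EN(\varepsilon)\,d\varepsilon}_{R_2}.\tag{4}$$
Let $\beta_m(\varepsilon)$ be the probability, given $\mathcal G$, that a draw of arm 1 at count $m$ has value at least $r^*-\varepsilon$.

**Lemma 5 (after Agrawal and Goyal 2013).** *Given $\mathcal G$, the rounds with $T_1(t-1)=m$ contribute at most $1/\beta_m(\varepsilon)-1$ to $N(\varepsilon)$ in expectation.*

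**Proof.** Let $E_t$ be the event that $T_1(t-1)=m$ and all other arms draw values below $r^*-\varepsilon$. Given $E_t$ and $\mathcal G$, round $t$ is counted with probability $1-\beta_m$, and arm 1 is pulled with probability at least $\beta_m$. Arm 1 is pulled at most once at count $m$. Hence $\sum_t\mathbb P(E_t\mid\mathcal G)\le1/\beta_m$, and the claim follows. ∎

**Proof of Theorem 3.** Take $h=0$ or $h$ as in (b). With probability $1-O(1/n)$, the event $\mathcal E$ holds and every posterior draw at count $m$ is within $2w_m$ of its arm's law. Hence $R_1=O(h+\sqrt{n\log n})$.

In each of the first $h$ rounds, all arms report $e_0$ and arm 1 wins the tie with probability $2^{-K}/K$, independently of the past. Put $m_0=\lfloor h/(K2^{K+1})\rfloor$. By Hoeffding's inequality, $T_1(h)\ge m_0$ with probability $1-O(1/n)$. This also holds trivially when $h=0$. Lemma 5 now gives
$$\mathbb EN(\varepsilon)\le h+O(1)+\mathbb E\Big[\mathbb I_{\mathcal E}\min\Big\{n,\sum_{m=m_0}^{n-1}\Big(\frac1{\beta_m(\varepsilon)}-1\Big)\Big\}\Big].\tag{5}$$

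On $\mathcal E$, the counts with $2w_m\le\varepsilon$ contribute $O(h+1)$ to the sum, by (3). The other counts satisfy $m+1\le C\varepsilon^{-2}\log n$. For these we use $\beta_m(\varepsilon)\ge\frac12\Pi_m(B(\theta_1,\varepsilon))$ and Lemma 2. We also use
$$\int_0^\infty\min\{n,y\varepsilon^{-d}\}\,d\varepsilon\le2y^{1/d}n^{1-1/d}\qquad(d\ge2).\tag{6}$$
Let $Z_*=\max_{m<n}Z_m$. Splitting the counts into $O(\log n)$ blocks $[\ell,3\ell/2]$ and applying Lemma 2 gives $\mathbb EZ_*^{1/2}=O(\log n)$.

*Case 1: $M\ge3$.* Pinsker's inequality and (3) give
$$\sigma_m^M\le C\Big(\frac{1+\log Z_m}{m+1}\Big)^{M/2}\le\frac{CZ_m^{1/2}}{(m+1)^{M/2}}.$$
On $\mathcal E$, the sum in (5) is therefore at most
$$C\big(h+1+Z_*\varepsilon^{-2}\log n+S\varepsilon^{-M}\big),\qquad S=\sum_{m\ge m_0}\frac{Z_m^{3/2}}{(m+1)^{M/2}}.$$

Split $S$ into blocks starting at $\ell_0=\max\{m_0,1\}$ and $\ell_{j+1}=\lfloor3\ell_j/2\rfloor+1$. The map $x\mapsto x^{1/M}$ is subadditive, and $Z_m^{3/(2M)}\le Z_m^{1/2}$. By Lemma 2,
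$$\mathbb ES^{1/M}\le\mathbb I\{m_0=0\}+C\sum_j\ell_j^{1/M-1/2}\le C(h+1)^{1/M-1/2}.$$
Applying (6) with $d=2$ and $d=M$ bounds the regret by
$$C\big(h+\sqrt n\log^{3/2}n+n^{1-1/M}(h+1)^{1/M-1/2}\big).$$
Both claimed exponents exceed $1/2$. Substituting the two values of $h$ proves both bounds.

*Case 2: $M\le2$ and $h=0$.* On $\mathcal E$ we have $\sigma_m\le2w_m$. So each count with $2w_m>\varepsilon$ satisfies $1/\beta_m\le CZ_m(w_m/\varepsilon)^2$. The sum in (5) is at most $CZ_*\varepsilon^{-2}\log^2n$, and (6) gives regret $O(\sqrt n\log^2n)$.

*Consistency.* Take $h=0$ and fix an instance with a suboptimal arm. Let $\varepsilon$ be one third of the smallest positive gap. A suboptimal pull is either counted by $N(\varepsilon)$ or has a draw at least $2\varepsilon$ from its arm's law. By (3), the expected number of pulls of the second kind is $O(\log n)$.

Since $\sigma_m\le1$, (5) and Lemmas 1 and 2 give
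$$\mathbb EN(\varepsilon)\le O(1)+C\varepsilon^{-M}\sum_{m\le C\varepsilon^{-2}\log n}\mathbb EZ_m=O\big((\log n)^{1+M/2}\big),$$
where the implied constant depends on the instance. ∎

## D Proofs of Corollary 1 and the Propositions

**Proof of Corollary 1.** *Lower bounds.* Let $M<\infty$. The term $1/2$ is the Bernoulli bound, with $\rho(p)=p_M$. The term $1-1/M-a/2$ follows from Theorem 1 when $a<1$, and is redundant when $a=1$. If $W_M=O(n^b)$ with $b<1$, the policy has rate $n^b$. Theorem 1 then gives $b\ge1-1/M-b/2$, which is the third term.

For rewards in $[0,1]$, fix a finite $M$ and define
$$\Phi(\mu)_i=\int(1-|Mx-i|)_+\,\mu(dx),\qquad i=0,\dots,M.$$
The map $\Phi$ takes values in $\Delta^M$ and fixes distributions on $\{0,1/M,\dots,1\}$. It is $M$-Lipschitz for the Wasserstein-1 metric, and hence for $D_\infty$. So $\rho\in\mathcal L_M$ implies $(\rho\circ\Phi)/M\in\mathcal L_\infty$.

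Applying $\Phi$ to every query turns a policy on $[0,1]$ into a policy on this grid. The budget and rate are unchanged, and $W_M\le MW_\infty$. For budget $O(n^d)$ and $a<1$, Theorem 1 gives $b\ge1-d/M-a/2$. Letting $M\to\infty$ gives $b\ge1-a/2$. As above, it follows that $b\ge2/3$ for every policy.

*Upper bounds.* Let $h=\lceil n^{a'}\rceil$, where $0<a'\le a$ and $a'<1$. For $M<\infty$, run $\rho$-Net with $q(n)=n$. On $\mathcal E$, the optimal arm's representative has value at least $r^*-\eta_h$. An arm of count $m$ has a representative within $3w_m$ of its law.

After initialisation, every pulled arm therefore has gap at most $\eta_h+3w_m$. Since $\eta_h\to0$, the policy has rate $n^{a'}$. Summing the gaps gives
$$W_M=\tilde O\big(n^{a'}+\sqrt n+n^{1-1/M-a'/2}\big).$$

For $M=\infty$, pull each arm $h$ times, query the empirical laws, and commit to the best. By the DKW inequality, the rate is $n^{a'}$ and $W_\infty=O(n^{a'}+n^{1-a'/2})$. In both cases, optimising over $a'$ gives the formula. ∎

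**Proof of Proposition 1.** Constants here may depend on $c_1,c_2$. Take $\theta_1=e_M$ and $\theta_2=(1-\varepsilon)e_M+\varepsilon e_0$, with $\varepsilon\le1/2$. The gap is at least $c_1\varepsilon$.

Consider the draws that would be made if arm 2 were pulled in every round. Let $x_t$ and $y_t$ be the masses that the draws of arms 1 and 2 put outside $s_M$. The $x_t$ are i.i.d. $\mathrm{Beta}(M,1)$. Given the rewards, the $y_t$ are independent $\mathrm{Beta}(M+F_t,t-F_t)$ variables, where $F_t$ counts the rewards $s_0$ among the first $t-1$. By (1), arm 1 is never pulled if $c_1x_t>c_2y_t$ for all $t\le n$.

Fix $t_0$. Let $E$ be the event that the first $t_0$ rewards of arm 2 equal $s_M$ and that $c_1x_t>c_2y_t$ for all $t\le t_0$. Then $\mathbb P(E)\ge c(t_0)>0$, uniformly in $\varepsilon$. For $t>t_0$, the law of $F_t$ given $E$ is $\mathrm{Bin}(t-1-t_0,\varepsilon)$. Since $\mathbb P(x_t\le u)\le u^M$, the moments of the beta and binomial laws give
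$$\mathbb P(c_1x_t\le c_2y_t\mid E)\le C\,\mathbb E\Big[\Big(\frac{2M+F_t}t\Big)^M\,\Big|\,E\Big]\le C(t^{-M}+\varepsilon^M).$$
Choose $t_0$ large and $\varepsilon=cn^{-1/M}$ with $c$ small. These probabilities then sum to at most $1/2$ over $t_0<t\le n$. The regret is at least $c(t_0)c_1n\varepsilon/2$.

It remains to check (1) for the three examples. The lower-tail CVaR at level $\alpha\in(0,1]$ is $\alpha^{-1}\int_0^\alpha F^{-1}(u)\,du$, and $\alpha=1$ gives the mean. It satisfies (1) with $c_1=s_M-s_{M-1}$ and $c_2=1/\alpha$. Mean-variance satisfies (1) because $0\le\operatorname{Var}X\le1-p_M$. All three are Lipschitz, and rescaling $\rho$ does not change the algorithm. Theorem 3 therefore gives the matching upper bounds. ∎

**Proof of Proposition 2.** (a) At count $m$, choose $j$ uniformly from $\{0,\dots,M\}$. Set $L_i=(\hat p_{m,i}-w_m)_+$ for $i\ne j$, and put the remaining mass on $j$.

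On $\mathcal E$, an arm with law $\theta$ has $\|L-\theta\|\le2Mw_m$ and $L_i\le\theta_i$ for all $i\ne j$. Dominance gives $\beta_m(\varepsilon)\ge1/(M+1)$. Also, $\beta_m(\varepsilon)=1$ once $2Mw_m\le\varepsilon$. By Lemma 5,
$$\mathbb EN(\varepsilon)\le\min\{n,C\varepsilon^{-2}\log n\}.$$
Now (4) and (6) give the uniform bound. The consistency argument of Theorem 3 gives the logarithmic bound.

(b) Write $\delta_x$ for the point mass at $x$. As a reference run, take the mean functional and the instance $(\delta_0,\delta_1)$. For some integer $h=O(f(n))$ with $h\ge1$, we have $\mathbb P(T_1(n)\le h)\ge3/4$.

The expected sum of the queried distributions is a finite measure, so it has only countably many atoms. Choose $x\in(0,1)$ at which, almost surely, no query has an atom. With $u=1/(4h)$, set
$$\rho(\mu)=\tfrac14\mu(\{x\})+\tfrac u8\int y\,\mu(dy),\qquad\nu_1=(1-u)\delta_0+u\delta_x,\qquad\nu_2=\delta_1.$$
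This $\rho$ is an expected utility in $\mathcal L_\infty$, and arm 1 is better by at least $u/8$. On distributions with no atom at $x$, it induces the same order as the mean.

The first $h$ rewards of arm 1 are all zero with probability at least $3/4$. So, with probability at least $1/2$, the run coincides with a reference run in which $T_1(n)\le h$. For large $n$ we have $h\le n/2$, and the regret is at least $nu/32=\Omega(n/f(n))$. ∎
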